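\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}

\def\cH{{\mathcal H}} \def\cS{{\mathcal S}} \def\cN{{\mathcal N}} \def\cB{{\mathcal B}}
\def\zF{{\mathbb F}} \def\zZ{{\mathbb Z}}
\def\ba{{\bf a}} \def\bb{{\bf b}} \def\bc{{\bf c}} \def\bd{{\bf d}}
\def\bw{{\bf w}} \def\bx{{\bf x}} \def\by{{\bf y}} \def\bz{{\bf z}}
\def\CSP{{\rm CSP}} \def\Aut{{\sf Aut}} \def\supp{{\rm supp}} \def\pr{{\rm pr}}
\def\Hc{\cH^{\sf c}}
\def\ang#1{\langle #1\rangle}

\title{Modular Counting over Arbitrary Finite Domains\\ when the Modular Clone is Mal'tsev}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

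\begin{abstract}
For a finite relational structure $\cH$, the problem $\#_k\CSP(\cH)$ asks for the number, modulo $k$, of homomorphisms from an input structure to $\cH$. For a prime $p$, the modular clone $\ang\cH_p$ consists of the relations definable in $\cH$ by conjunction, equality, and the quantifier ``the number of witnesses is not divisible by $p$''. The case in which $p$ is odd and $\ang\cH_p$ has a Mal'tsev polymorphism is the one missing from the classification of 3-element and conservative structures by Bulatov and Kazeminia.

We settle this case with no restriction on the domain. For every prime $p$ and every finite $\cH$, if $\ang\cH_p$ has a Mal'tsev polymorphism, then homomorphisms to $\cH$ can be counted modulo any fixed power of $p$ in polynomial time. The condition is decidable. It is not necessary for tractability in general, but its failure implies hardness when singletons are definable and any two or three elements lie in a sufficiently small definable set. In particular, 3-element structures and conservative structures admit a dichotomy for every modulus.
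\end{abstract}

\section{Introduction}

\subparagraph*{The Constraint Satisfaction Problem.}
Fix a finite relational structure $\cH$. An instance of $\CSP(\cH)$ is a conjunction of predicates of $\cH$, and the counting problem $\#\CSP(\cH)$ asks how many assignments satisfy it. Equivalently, one counts homomorphisms from an input structure to $\cH$. The complexity of exact counting was determined by Bulatov \cite{Bul13}, see also Dyer and Richerby \cite{DR13}, and for complex weights by Cai and Chen \cite{CC17}. All these algorithms use a \emph{Mal'tsev polymorphism}, an operation $m$ that preserves the relations and satisfies $m(x,y,y)=m(y,y,x)=x$. It provides a short description of the set of solutions \cite{BD06}, but it does not by itself make exact counting easy.

\subparagraph*{Modular counting.}
In $\#_k\CSP(\cH)$ only the residue of the count modulo $k$ is required. Hardness for a prime $p$ refers to the class $\#_pP$ of \cite{Fab08} and to polynomial time Turing reductions. Modulo $p$ the witnesses of an existential quantifier may cancel. For this reason Kazeminia and Bulatov \cite{KB25} work with the \emph{modular clone} $\ang\cH_p$. It consists of the relations
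\[
R(\bx)=\exists^{\equiv p}\by\ \Phi(\bx,\by),
\]
where $\Phi$ is a conjunction of predicates of $\cH$ and equalities, and the quantifier asserts that the number of suitable $\by$ is not divisible by $p$. Unary relations in $\ang\cH_p$ are called \emph{$p$-subalgebras}, and $\cH$ is \emph{$p$-conservative} if every subset of every sort is one.

\subparagraph*{Existing results.}
The Boolean case was classified by Faben \cite{Fab08} and, with weights, by Guo, Huang, Lu and Xia \cite{GHLX11}. For graphs and prime moduli, a conjecture of Faben and Jerrum \cite{FJ15} was proved in \cite{BK22}. For general structures, \cite{KB25} gives a polynomial time algorithm for $\#_2\CSP(\cH)$ when $\ang\cH_2$ has a Mal'tsev polymorphism. That algorithm does not extend to odd primes.

The closest work to ours is by Bulatov and Kazeminia \cite{BK26}. They show that $\#_p\CSP(\cH)$ is $\#_pP$-hard if $\ang\cH_p$ has no Mal'tsev polymorphism and $\cH$ is $p$-conservative, or is a 3-element structure to which a certain domain reduction does not apply. For $p=2$ they obtain dichotomies for both classes. For odd $p$ they leave the Mal'tsev case open in both classes, because it involves partition functions over a finite field.

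\subparagraph*{Our contribution.}
We show that this case is always tractable, and that neither restriction on the domain is needed.

\begin{theorem}\label{the:main}
Let $\cH$ be a finite, possibly multi-sorted, relational structure and $p$ a prime. If $\ang\cH_p$ has a Mal'tsev polymorphism, then for every fixed $r\ge1$ the problem $\#_{p^r}\CSP(\cH)$ is solvable in polynomial time.
\end{theorem}

The hypothesis concerns the whole modular clone, not just the relations of $\cH$. It is decidable (Proposition~\ref{pro:decide}).

Call $\cH$ \emph{$p$-thin} if all singletons are $p$-subalgebras, any two elements of a sort lie in a $p$-subalgebra of size at most $p$, and any three lie in one of size at most $p+1$. Every $p$-conservative structure is $p$-thin. So is every structure with constants whose sorts have at most $p$ elements.

\begin{theorem}\label{the:thin}
Let $\cH$ be $p$-thin and $r\ge1$. Then $\#_{p^r}\CSP(\cH)$ is solvable in polynomial time if $\ang\cH_p$ has a Mal'tsev polymorphism, and is $\#_pP$-hard otherwise.
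\end{theorem}

\begin{corollary}\label{cor:moduli}
Let $k\ge2$. Suppose that $\cH$ is a single-sorted 3-element structure, or is $p$-conservative for every prime $p$ dividing $k$. Then $\#_k\CSP(\cH)$ is solvable in polynomial time or is $\#_pP$-hard for some prime $p$ dividing $k$.
\end{corollary}

For the prime 2 and three elements, the corollary uses the theorem of \cite{BK26}. We do not obtain a dichotomy for all structures, and the converse of Theorem~\ref{the:main} fails in general. For instance, let $R$ relate two elements of $\{0,1\}\times\zZ_p$ unless both have first component 1. Then $R$ has no Mal'tsev polymorphism, yet the count is divisible by $p$ as soon as some variable is not fixed to a constant.

The algorithm of Cai and Chen needs the Mal'tsev operation to preserve proportionality of the rows of all generated functions. Over the complex numbers this follows from their block orthogonality condition, as Liu and Meng \cite{LM26} have shown. Under our hypothesis the corresponding property can fail (Example~\ref{exa:cubic}), so we proceed differently. Section~\ref{sec:algorithm} reduces the problem to summing a function without zeros over a product set. Section~\ref{sec:nowhere} shows that such a sum becomes a quadratic Gauss sum once indistinguishable values are merged. The key step, Lemma~\ref{lem:zeros}, builds gadgets that vanish out of functions that never do.

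Several ideas are borrowed. Frames come from \cite{BD06,DR13}, and splitting a frame into boundedly many classes of rows comes from \cite{CC17}. Automorphisms of powers are used to find gadgets in \cite{BK22,BK26}. Linear independence of characters is applied to identities between partition functions in \cite{LM26}. Quadratic sums are the familiar tractable core of partition functions with signs and phases \cite{GGJT10,CCL13}.

\section{Preliminaries}

Throughout, $p$ is a fixed prime, $\zF$ is the field with $p$ elements, and $\zF^*=\zF-\{0\}$. The universe $H$ of a structure is a disjoint union of sorts, every variable has a sort, and operations act on each sort separately. By $\Hc$ we denote $\cH$ expanded by all singleton unary relations. To \emph{pin} a variable is to substitute an element for it. The \emph{support} $\supp f$ of a function $f$ is the set on which it is nonzero.

A relation $R$ is \emph{rectangular} if, for every split of its variables into two parts, $(\ba,\bc),(\bb,\bc),(\bb,\bd)\in R$ implies $(\ba,\bd)\in R$. Equivalently, any two fibres $R(\ba,\cdot)$ and $R(\bb,\cdot)$ are equal or disjoint. A relation preserved by a Mal'tsev operation is rectangular, and so are its projections.

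\begin{observation}\label{obs:coset}
Let $N$ be a subset of an abelian group $G$. If $\{(g,g')\mid gg'\in N\}$ is rectangular, then $N$ is empty or a coset of a subgroup.
\end{observation}

Indeed, for $g_1,g_2,g_3\in N$ the pairs $(g_1,1)$, $(g_2,1)$, $(g_2,g_2^{-1}g_3)$ give $g_1g_2^{-1}g_3\in N$.

\subsection{Gadget functions}

Let $W$ be the set of $\zF$-valued functions
\[
f(\bx)=\lambda\cdot|\{\by\mid\Phi(\bx,\by)\}|,
\]
where $\lambda\in\zF$ and $\Phi$ is a conjunction of predicates of $\Hc$ and equalities. The set $W$ is closed under products, pinning, identifying variables, adding dummy variables, and summing over a variable. If $f\in W$, then $f^{p-1}$ is the indicator function of $\supp f$, and $f^{2p-3}$ equals $1/f$ on $\supp f$ and 0 elsewhere.

Hence $\ang\Hc_p$ is the set of supports of members of $W$, whether or not nested modular quantifiers are allowed. Each such support arises from a relation in $\ang\cH_p$ by pinning. Mal'tsev operations are idempotent, so \emph{a Mal'tsev polymorphism of $\ang\cH_p$ preserves the support of every $f\in W$}.

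Adding a relation from $\ang\cH_p$ to $\cH$ does not increase the complexity of $\#_p\CSP(\cH)$ \cite{KB25}. One replaces each occurrence by $p-1$ copies of its definition and merges equal variables.

\subsection{Frames}

Fix a Mal'tsev operation $m$, and call a relation \emph{invariant} if $m$ preserves it. The \emph{signature} of an $n$-ary relation $R$ is the set of triples $(i,a,b)$ such that two tuples of $R$, possibly equal, agree before position $i$ and have the values $a,b$ at position $i$. A \emph{frame} of $R$ is a subset with the same signature and at most $2n|H|^2$ tuples.

\begin{proposition}[\cite{BD06}]\label{pro:frames}
An invariant relation is generated under $m$ by any of its frames. Given a frame of an invariant relation $R$, and an invariant constraint of bounded arity on its variables, a frame of their conjunction can be computed in polynomial time.
\end{proposition}

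Frames of direct products and of projections onto initial coordinates are immediate. By adding equalities and constants we therefore obtain frames of intersections, arbitrary projections and pinned relations, and we can test membership. A proper invariant subrelation has a smaller signature, by the first statement. So chains of $n$-ary invariant relations have length $O(n)$.

\section{Functions without Zeros}\label{sec:nowhere}

A \emph{system} $\cS$ consists of finitely many nonempty finite sorts $X_i$, weights $\mu_i:X_i\to\zF^*$, and a set $\cN$ of functions from products of sorts to $\zF^*$. We write $\mu(\by)$ for the product of the weights of the entries of $\by$. A \emph{gadget function} of $\cS$ has the form
\[
\lambda\sum_\by\mu(\by)\Phi(\bx,\by),
\]
where $\lambda\in\zF$ and $\Phi$ is a product of members of $\cN$ applied to variables and elements. Gadget functions may have zeros. We always assume that those without zeros belong to $\cN$; adding them creates no new gadget functions. In particular, $\cN$ is closed under quotients. The system is \emph{rectangular} if all its gadget functions have rectangular supports.

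The goal of this section is the following theorem.

\begin{theorem}\label{the:nowhere}
For every rectangular system there is a polynomial time algorithm that, given the sorts of $n$ variables and an oracle for an $n$-ary function $F\in\cN$, computes $\sum_\bx\mu(\bx)F(\bx)$.
\end{theorem}

Elements $a,b$ of a sort are \emph{twins} if, for every $f\in\cN$ with first argument of that sort, $f(a,\bz)/f(b,\bz)$ does not depend on $\bz$. A system is \emph{twin-free} if no two distinct elements are twins. We will show that twin-free rectangular systems are quadratic. In the presence of twins this is false.

\begin{example}\label{exa:cubic}\rm
Let $p=3$. Take one sort of five elements of weight 1, with labels $(\sigma,w)$ equal to $(0,1)$, $(0,-1)$, $(1,1)$, $(1,-1)$, $(1,-1)$. Let the system be generated by $w(x)$ and $(-1)^{\sigma(x)\sigma(y)\sigma(z)}$. For any function $h$, the sum $\sum_xw(x)^eh(\sigma(x))$ is $-h(0)$ for even $e$ and $-h(1)$ for odd $e$. So each summed variable behaves as a constant, no nonzero gadget function has a zero, and the system is rectangular. However, the pairs $(x,y)$ for which the ternary function is constant in $z$ do not form a rectangular relation.
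\end{example}

\subsection{Sets without periods}

A \emph{period} of a subset $X$ of an abelian group is an element $t$ with $X+t=X$. The next lemma is in the spirit of the refinement theorems for direct products \cite{CJT64}.

\begin{lemma}\label{lem:aperiodic}
Let $X$ be a generating subset of a finite abelian group $A$ that contains $0$ and has no nonzero period. If an automorphism $\gamma$ of $A^k$ maps $X^k$ onto itself and fixes every $(a,\dots,a)$, then $\gamma^{k!}$ is the identity.
\end{lemma}

\begin{proof}
Let $E$ be the set of endomorphisms $\alpha$ of $A$ with $\alpha x+(1-\alpha)y\in X$ for all $x,y\in X$. It is closed under $\alpha\mapsto1-\alpha$. It is also closed under products, because
\[
\alpha\alpha'x+(1-\alpha\alpha')y=\alpha\bigl(\alpha'x+(1-\alpha')y\bigr)+(1-\alpha)y.
\]
If $\epsilon\in E$ is idempotent, then $\epsilon X=X\cap\epsilon A$ and $X=\epsilon X+(1-\epsilon)X$. Thus $\epsilon X$ has no nonzero period.

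We show that every $\alpha\in E$ is idempotent. Let $\epsilon$ be an idempotent positive power of $\alpha$. Then $\alpha$ is invertible on $\epsilon A$, and $1-\alpha$ is invertible on $(1-\epsilon)A$. For $y\in X$, the map $x\mapsto\alpha x+(1-\alpha)\epsilon y$ sends $\epsilon X$ injectively, and hence bijectively, to itself. Comparing with $y=0$, we see that $(1-\alpha)\epsilon y$ is a period of $\epsilon X$. As $X$ generates $A$, we get $(1-\alpha)\epsilon=0$. The same argument with $1-\alpha$ and $1-\epsilon$ gives $\alpha(1-\epsilon)=0$. Hence $\alpha=\epsilon$.

For $\alpha,\alpha'\in E$, the elements $\alpha\alpha'(1-\alpha)$ and $(1-\alpha)\alpha'\alpha$ of $E$ are idempotent and have square zero. They therefore vanish, and $\alpha\alpha'=\alpha\alpha'\alpha=\alpha'\alpha$.

Write $\gamma$ as a matrix $(\gamma_{ij})$ of endomorphisms. Each row sums to 1. Applying $\gamma$ to a tuple with $x$ in position $j$ and $y$ elsewhere shows that $\gamma_{ij}\in E$. For $j\ne l$ put $\delta=\gamma_{ij}\gamma_{il}$. Applying $\delta$ to $\gamma_{ij}x+\gamma_{il}y\in X$ gives $\delta x+\delta y\in\delta X$ for all $x,y\in X$. So $\delta X$ is a subgroup without nonzero periods, and $\delta=0$.

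The commuting idempotents $\gamma_{ij}$ split $A$ into direct summands on which each of them acts as 0 or 1. On each nonzero summand every row of $\gamma$ has exactly one entry 1. Since $\gamma$ is invertible, it acts there by permuting the $k$ coordinates.
\end{proof}

\subsection{Producing zeros}\label{sec:zeros}

In this subsection and the next, $\cS$ is twin-free. Choose a base point $o$ in each sort. Let $\cB$ be the finite set of binary functions $\beta\in\cN$ with $\beta(o,y)=\beta(x,o)=1$ for all $x,y$. It is closed under transposition. Let $G_i$ be the multiplicative group of functions on $X_i$ generated by the $\beta(\cdot,c)$, where $\beta\in\cB$ and $c$ is an element. For $f\in\cN$ and tuples $\bz,\bz'$,
\begin{equation}\label{equ:cross}
x\mapsto\frac{f(x,\bz)f(o,\bz')}{f(x,\bz')f(o,\bz)}\quad\text{belongs to } G_i,
\end{equation}
as one sees by changing $\bz$ into $\bz'$ one coordinate at a time. Since there are no twins, $G_i$ separates the points of $X_i$.

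Let $A_i={\rm Hom}(G_i,\zF^*)$, written additively. Its exponent divides $p-1$. Evaluation identifies $X_i$ with a subset of $A_i$, with $o=0$. This subset generates $A_i$, because only $1\in G_i$ is trivial on it. Members of $G_i$ are then characters of $A_i$, and each $\beta\in\cB$ extends to a bicharacter $A_i\times A_j\to\zF^*$. These bicharacters are \emph{jointly nondegenerate}: for every nonzero $a\in A_i$ some $\beta(a,b)$ differs from 1.

\begin{lemma}\label{lem:zeros}
For every $g\in G_j$ with $g\ne1$ there is a unary gadget function $h$ such that exactly one of $\sum_x\mu(x)h(x)$ and $\sum_x\mu(x)h(x)g(x)$ is zero.
\end{lemma}

\begin{proof}
Suppose not, and put $k=p-1$. A \emph{monomial} in variables $x_0,\dots,x_n$ is a product of factors $\beta(x_u,x_v)$ and $\beta(x_u,c)$, where $\beta\in\cB$, $c$ is an element, and $u=v$ is allowed. Put $Z(\Phi)=\sum_\bx\mu(\bx)\Phi(\bx)$. If $x_0$ has sort $X_j$, then $g(x_0)$ is a monomial. Summing out $x_1,\dots,x_n$ from $\Phi$ gives a unary gadget function, so our assumption implies
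\begin{equation}\label{equ:same}
Z(\Phi)^k=Z(\Phi\cdot g(x_0))^k\qquad\text{for every monomial }\Phi.
\end{equation}

Extend the weights, the $\beta$ and $g$ to $k$-tuples by multiplying over coordinates, and read an element $c$ as the diagonal tuple $(c,\dots,c)$. Let $\Pi_i$ be the group of periods of $X_i$. Consider families of subgroups $B_i\le A_i^k$, with $Y_i=X_i^k\cap B_i$, that satisfy the following conditions.
\begin{itemize}
\item[(a)] $B_i$ contains the diagonal, and $B_i+\Pi_i^k=A_i^k$.
\item[(b)] The $\beta$ are jointly nondegenerate on the $B_i$, and $g$ is nontrivial on $B_j$.
\item[(c)] For every monomial $\Phi$, the sum of $\mu(\by)\Phi(\by)$ over assignments with values in the $Y_i$ equals $Z(\Phi)^k$.
\end{itemize}
The family $B_i=A_i^k$ qualifies. Fix a family of least total size.

By (a) we have $Y_i+\Pi_i^k=X_i^k$. Also $B_i\cap\Pi_i^k\subseteq Y_i$, since $0\in X_i$. It follows that $Y_i$ generates $B_i$, and that the periods of $Y_i$ form the group $B_i\cap\Pi_i^k$. A \emph{symmetry} is a family of permutations of the $Y_i$ that preserves every $\beta$ and fixes the diagonal elements.

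\medskip\noindent
{\sc Claim 1.} No symmetry of order $p$ preserves the weights.

\begin{proof}[Proof of Claim 1]
Let $\gamma$ be such a symmetry. If $\sum n_la_l=0$ with $a_l\in Y_i$, then $\sum n_l\gamma a_l$ pairs trivially with all generators, and is zero by (b). So $\gamma$ extends to an automorphism of each $B_i$, and the extensions preserve every $\beta$.

The extension preserves the periods of $Y_i$. It thus induces an automorphism of $B_i/(B_i\cap\Pi_i^k)\cong(A_i/\Pi_i)^k$ that preserves $(X_i/\Pi_i)^k$ and fixes the diagonal. By Lemma~\ref{lem:aperiodic} the order of this automorphism divides $(p-1)!$. It also divides $p$, so the automorphism is the identity.

Let $B_i'$ be the subgroup fixed by $\gamma$. The map $e=1+\gamma+\dots+\gamma^{p-1}$ sends $B_i$ into $B_i'$, and $eb\equiv pb=b$ modulo $\Pi_i^k$. Hence the $B_i'$ satisfy (a). If $a$ is fixed by $\gamma$, then
\[
\beta(a,eb)=\beta(a,b)^p=\beta(a,b).
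\]
In particular $g(eb)=g(b)$, because $g$ is a product of pairings with diagonal elements. This gives (b). Finally, $\gamma$ permutes the assignments in (c) without changing their summands, and its nontrivial orbits have size $p$. So (c) holds as well, contrary to minimality.
\end{proof}

Call two assignments to the same variables, with values in the $Y_i$, \emph{alike} if all monomials agree on them.

\medskip\noindent
{\sc Claim 2.} There is a tuple $\by$ containing every element of every $Y_i$ such that the sum of $\mu(\by')$ over all $\by'$ alike to $\by$ is nonzero.

\begin{proof}[Proof of Claim 2]
Let $\by$ list each element $a$ of the disjoint union of the $Y_i$ exactly $n_a$ times, where $1\le n_a\le p-1$. Let $\by'$ be alike to $\by$. If $y'_u=y'_v$, then $\beta(y_u,y_w)=\beta(y_v,y_w)$ for all $\beta$ and $w$, so $y_u=y_v$ by (b). Since $\by$ already takes all possible values, $\by'=\gamma\by$ for a unique family $\gamma$ of permutations, and $\gamma$ preserves every $\beta$. For diagonal $c$ we have $\beta(\gamma a,c)=\beta(a,c)=\beta(\gamma a,\gamma c)$ for all $a$, whence $\gamma c=c$. Thus $\gamma$ is a symmetry. Conversely, $\gamma\by$ is alike to $\by$ for every symmetry $\gamma$. The sum in the claim is therefore $\mu(\by)$ times
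\[
\sum_{\gamma}\ \prod_a\bigl(\mu(\gamma a)/\mu(a)\bigr)^{n_a}.
\]

Add these expressions over all choices of the $n_a$. For $\rho\in\zF^*$ the sum $\sum_{n=1}^{p-1}\rho^n$ is $-1$ if $\rho=1$ and 0 otherwise. So the total is, up to sign, the order of the group of weight-preserving symmetries. By Claim~1 and Cauchy's theorem this is nonzero in $\zF$. Some choice of the $n_a$ therefore works.
\end{proof}

Take $\by$ from Claim~2. Since $g$ is nontrivial on $B_j$ and $Y_j$ generates $B_j$, we may index $\by$ so that $y_0\in Y_j$ and $g(y_0)\ne1$. By \eqref{equ:same} and (c),
\[
\sum_{\by'}\mu(\by')\bigl(g(y'_0)-1\bigr)\Phi(\by')=0\qquad\text{for every monomial }\Phi.
\]
The monomials form a group, and each $\by'$ defines a character of it by evaluation. Distinct characters are linearly independent over $\zF$. Hence the coefficients $\mu(\by')(g(y'_0)-1)$ add up to zero over the tuples alike to $\by$. On these tuples $g(y'_0)-1$ is a nonzero constant, which contradicts Claim~2.
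\end{proof}

\subsection{Twin-free systems are quadratic}

A function $Q$ from an abelian group to $\zF^*$ is \emph{quadratic} if
\[
b_Q(x,y)=\frac{Q(x+y)Q(0)}{Q(x)Q(y)}
\]
is a bicharacter.

\begin{proposition}\label{pro:quadratic}
Let $\cS$ be twin-free and rectangular. Then $X_i=A_i$ for all $i$, and for every $F\in\cN$ the function $\mu(\bx)F(\bx)$ is quadratic on the product of the groups.
\end{proposition}

\begin{proof}
We first show that triviality of a row can be tested by a gadget.

\medskip\noindent
{\sc Claim.} Let $c(\bz,x)$ be a gadget function with $c(\bz,\cdot)\in G_j$ for all $\bz$. Then $\{\bz\mid c(\bz,\cdot)=1\}$ is the support of a gadget function.

\begin{proof}[Proof of the Claim]
There is a gadget function $c_0(\bz,x)$ whose rows $c_0(\bz,\cdot)$ are exactly the members of $G_j$. To get one, multiply sufficiently many copies of each $\beta(x,z)$, with separate variables $z$; a factor is switched off by setting $z=o$. For a unary gadget function $h$ put
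\[
N_h=\Bigl\{g\in G_j\Bigm|\sum_x\mu(x)h(x)g(x)\ne0\Bigr\}.
\]
The function $\sum_x\mu(x)h(x)c_0(\bz,x)c_0(\bz',x)$ has rectangular support. By Observation~\ref{obs:coset}, a nonempty $N_h$ is a coset $g_hK_h$ of a subgroup $K_h$. Then $\sum_x\mu(x)h(x)g_h(x)c(\bz,x)$ is nonzero exactly when $c(\bz,\cdot)\in K_h$. For each $g\ne1$, Lemma~\ref{lem:zeros} provides an $h$ such that $N_h$ contains exactly one of $1$ and $g$. For this $h$ we have $g\notin K_h$. The product of the resulting gadget functions has the required support.
\end{proof}

For $f\in\cN$ and a block $\by$ of its variables, let $\Delta_\by f$ be $f$ divided by the function obtained from $f$ by setting $\by$ to base points. Consider $c=\Delta_\by\Delta_\bz\Delta_xf$ for $f(\by,\bz,x)\in\cN$. By \eqref{equ:cross} its rows $c(\by,\bz,\cdot)$ lie in $G_j$, where $X_j$ is the sort of $x$. A row is trivial whenever $\by$ or $\bz$ consists of base points. By the Claim the pairs $(\by,\bz)$ with a trivial row form a rectangular relation, so all rows are trivial. Moving a block $\bx$ to base points one variable at a time, with its other variables pinned, we conclude that
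\begin{equation}\label{equ:third}
\Delta_\by\Delta_\bz\Delta_\bx f=1\qquad\text{for all } f(\by,\bz,\bx)\in\cN.
\end{equation}

Next, for $w,x,y,z\in X_i$, the equation $w=x+y+z$ holds in $A_i$ if and only if all the rows
\[
\frac{\beta(w,\cdot)}{\beta(x,\cdot)\beta(y,\cdot)\beta(z,\cdot)},\qquad\beta\in\cB,
\]
are trivial. By the Claim, the indicator function $[w=x+y+z]$ is a gadget function. Set $z=0$ and sum over $w$. As weights are nonzero, the support of the result is $\{(x,y)\in X_i^2\mid x+y\in X_i\}$. It contains all $(x,0)$ and $(0,y)$, so by rectangularity it is $X_i^2$. Thus $X_i$ is a subgroup, and $X_i=A_i$.

Finally, let $Q(\bx)=\mu(\bx)F(\bx)$. The function
\[
Q(\bx+\by+\bz)=\sum_\bw\mu(\bw)F(\bw)\,[\bw=\bx+\by+\bz]
\]
is a gadget function without zeros. Applied to it, \eqref{equ:third} says that $b_Q(\bx+\by,\bz)=b_Q(\bx,\bz)b_Q(\by,\bz)$.
\end{proof}

\subsection{Merging twins}

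We use the following result of Cai, Chen, Lipton and Lu \cite{CCLL10}. For a fixed $N$ and a given quadratic polynomial $P\in\zZ[t_1,\dots,t_s]$, the sum of $e^{2\pi{\rm i}P(t)/N}$ over $t\in\zZ_N^s$ can be computed exactly in polynomial time.

\begin{proof}[Proof of Theorem~\ref{the:nowhere}]
Suppose first that $\cS$ is twin-free. By Proposition~\ref{pro:quadratic}, $Q=\mu F$ is quadratic on a product $A$ of $n$ of the groups $A_i$. Decomposing these into cyclic groups gives generators $e_1,\dots,e_s$ of $A$, with $s=O(n)$. For nonnegative integers $t_i$,
\[
Q\Bigl(\sum_it_ie_i\Bigr)=Q(0)\prod_i\Bigl(\frac{Q(e_i)}{Q(0)}\Bigr)^{t_i}b_Q(e_i,e_i)^{\binom{t_i}2}\prod_{i<l}b_Q(e_i,e_l)^{t_it_l}.
\]
Let $\omega$ generate $\zF^*$. With $O(n^2)$ oracle calls we find an integer quadratic polynomial $P$, taking even values, for which the right side is $Q(0)\omega^{P(t)/2}$.

Evaluate the exponential sum of $P$ with $N=2(p-1)$. Each term depends only on $\sum t_ie_i$, and each element of $A$ occurs $N^s/|A|$ times. Dividing by this number gives an element of $\zZ[\zeta]$, where $\zeta=e^{2\pi{\rm i}/(p-1)}$. Its image under the ring homomorphism $\zeta\mapsto\omega$ is $\sum_{a\in A}Q(a)/Q(0)$.

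Now suppose that a sort $X$ contains distinct twins. Choose one representative of each class of twins in $X$. For every unary $u\in\cN$ on $X$ and every representative $t$ put
\[
\mu_u(t)=\sum_{a\text{ a twin of }t}\mu(a)u(a),\qquad X_u=\{t\mid\mu_u(t)\ne0\}.
\]
Call $f\in\cN$ \emph{stable} if its value never changes when an argument of sort $X$ is replaced by a twin. Form a system $\cS'$ by replacing $X$ with the finitely many nonempty sets $X_u$, regarded as different sorts with weights $\mu_u$. Its functions are generated by the stable functions, with each argument of sort $X$ restricted to some $X_u$.

In a gadget function of $\cS'$, a sum over $X_u$ can be replaced by a sum over $X$ with the extra factor $u$. So every gadget function of $\cS'$ is the restriction of a gadget function of $\cS$ to a product of subsets. Hence $\cS'$ is rectangular.

Given $F$, for each variable $x_v$ of sort $X$ obtain a unary function $u_v$ by pinning all other variables of $F$. By the definition of twins, $F'=F/\prod_vu_v(x_v)$ is stable. If some $X_{u_v}$ is empty, the required sum is zero. Otherwise it equals the weighted sum of $F'$ in $\cS'$, with $x_v$ ranging over $X_{u_v}$. Once the $u_v$ are tabulated, a value of $F'$ costs one call to the oracle for $F$.

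This step replaces one sort by finitely many strictly smaller ones. Repeating it, we reach a twin-free system after finitely many steps. The sequence of systems depends only on $\cS$, so the twin classes, weights and group structures involved are finite data that can be built into the algorithm.
\end{proof}

\section{The Algorithm}\label{sec:algorithm}

In Sections~\ref{sec:one} and~\ref{sec:induction}, $m$ is a Mal'tsev polymorphism of $\ang\cH_p$. Thus every $f\in W$ has invariant support. A \emph{presentation} of $f$ consists of an oracle for its values and a frame of its support. Running times are measured in the number of variables of $f$, and an oracle call counts as one step.

\subsection{Summing out one variable}\label{sec:one}

\begin{lemma}\label{lem:one}
Given a presentation of $f(\bx,y)\in W$, a frame of the support $R$ of $\sum_yf(\bx,y)$ can be computed in polynomial time.
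\end{lemma}

\begin{proof}
Fix a value $b$ of $y$ for which $Q_b=\{\ba\mid f(\ba,b)\ne0\}$ is nonempty, and write $r_\ba=f(\ba,\cdot)$. By rectangularity the rows $r_\ba$, $\ba\in Q_b$, have a common support $B$, and all other rows vanish on $B$.

\medskip\noindent
{\sc Claim.} If $R\cap Q_b$ is nonempty, it is a class of an invariant equivalence relation $\sim$ on $Q_b$ under which tuples with equal rows are equivalent.

\begin{proof}[Proof of the Claim]
Let $G$ be the group of functions on $B$ generated by the quotients $r_\ba/r_{\ba'}$, where $\ba,\ba'\in Q_b$. Let $c(\bz,y)\in W$ be a product of $|G|$ factors $f(\bz_i,y)f(\bz'_i,y)^{2p-3}$. Every member of $G$, extended by zeros, is a row of $c$.

Pick $\ba_0\in R\cap Q_b$ and put
\[
K=\Bigl\{g\in G\Bigm|\sum_{y\in B}r_{\ba_0}(y)g(y)\ne0\Bigr\}.
\]
Then $1\in K$. The function $\sum_yr_{\ba_0}(y)c(\bz,y)c(\bz',y)$ has rectangular support, so $K$ is a subgroup by Observation~\ref{obs:coset}. Define $\ba\sim\ba'$ by $r_\ba/r_{\ba'}\in K$. This relation is the support of
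\[
\sum_yr_{\ba_0}(y)f(\bx,y)f(\bx',y)^{2p-3},
\]
so it is invariant. The class of $\ba_0$ is $R\cap Q_b$.
\end{proof}

We can now find a tuple of $R$ that extends a given partial assignment, if there is one. For each $b$, compute a frame of the set $Q$ of extensions lying in $Q_b$. Start a list $L$ with one tuple for each row occurring in this frame. Apply $m$ to triples from $L$, adding the result whenever its row is new, until nothing changes. There are at most $p^{|H|}$ rows, so this takes polynomial time.

Suppose that $Q$ meets $R$. The tuples of $Q$ that are $\sim$-equivalent to a member of $L$ include the frame and are closed under $m$. Hence they exhaust $Q$, and $L$ meets $R$. We recognize such a member of $L$ by adding up its row. The procedure does not need to know $\sim$.

To build a frame of $R$, for each position $i$ and value $a$ find a tuple $\ba\in R$ with $\ba[i]=a$, if there is one. Then, for each $a'$, look for a tuple of $R$ that agrees with $\ba$ before position $i$ and has the value $a'$ there. If $\bb,\bb'$ witness $(i,a,a')$ in the signature of $R$, then $m(\ba,\bb,\bb')$ is such a tuple. So the tuples found form a frame.
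\end{proof}

\subsection{Reduction to functions without zeros}\label{sec:induction}

The \emph{width} of $f\in W$ is the largest number of values that a single variable takes on $\supp f$.

\begin{proposition}\label{pro:sum}
For every $d$ there is a polynomial time algorithm that, given a presentation of $f\in W$ of width at most $d$, computes $\sum_\bx f(\bx)$.
\end{proposition}

\begin{proof}
We use induction on $d$. For $d\le1$ the support has at most one tuple. Let $d\ge2$. Put $R=\supp f$, and let $D_v$ be the projection of $R$ onto the variable $v$. If $R$ is empty, we return 0. Otherwise we perform the following round.

\medskip\noindent
{\sc Step 1.} {\em Choose independent variables.} Pick $\ba\in R$ and start with $I=\emptyset$. Consider the variables in turn. Add $v$ to $I$ if $v$ takes $d$ values on the tuples of $R$ that agree with $\ba$ on the current $I$.

Each projection $\pr_{I\cup\{v\}}R$ is rectangular, and $|D_v|\le d$. So if one of its fibres over $\pr_IR$ has $d$ elements, then all of them equal $D_v$. At the end, therefore, $\pr_IR=\prod_{v\in I}D_v$, and pinning the variables of $I$ in any way leaves a function of width less than $d$. If $I$ is empty, the induction hypothesis applies to $f$ directly.

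\medskip\noindent
{\sc Step 2.} {\em Sum out the other variables.} Order the variables so that $I$ comes first. For $|I|\le j\le n$ let
\[
f_j(x_1,\dots,x_j)=\sum_{x_{j+1},\dots,x_n}f(x_1,\dots,x_n).
\]
A value of $f_j$ is the total sum of a pinned copy of $f$, which has width less than $d$. It is computed by one call to the algorithm for $d-1$. Starting from $f_n=f$, Lemma~\ref{lem:one} now yields frames of the supports of $f_{n-1},f_{n-2},\dots$ in turn. Each $f_j$ is evaluated directly from $f$, so these calls are not nested. We obtain a presentation of $g=f_{|I|}$.

\medskip\noindent
{\sc Step 3.} {\em Shrink or finish.} By comparing signatures, test whether $\supp g$ equals $\prod_{v\in I}D_v$.

If it does not, replace $f$ by $f\cdot g^{p-1}\in W$ and start a new round. This deletes the fibres over $I$ whose sum is zero. The total is unchanged, and the support becomes a proper invariant subrelation of $R$. Its frame is computed by intersection. Values of the new function are computed from the \emph{original} oracle and a membership test for the current support. Thus the cost of evaluation does not grow from round to round, and there are only $O(n)$ rounds.

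If it does, then each $D_v$, $v\in I$, is the support of a unary function in $W$, obtained by pinning the other variables of $g$. Consider the following fixed system. Its sorts are the nonempty supports of unary members of $W$, and all weights are 1. Its functions are the restrictions of members of $W$ to products of these sorts that have no zeros. The indicator function of every sort belongs to $W$, so every gadget function of the system is a restriction of a member of $W$. Hence the system is rectangular. It contains the restriction of $g$ to $\prod_{v\in I}D_v$, and Theorem~\ref{the:nowhere} computes $\sum g=\sum f$.

\medskip
Altogether we make polynomially many calls to the algorithm for $d-1$, each with at most $n$ variables. Since $d$ is fixed, the running time is polynomial.
\end{proof}

\subsection{Prime powers and decidability}

To pass to prime powers we use binomial coefficients, as is standard for modular counting classes \cite{BG92}. For Boolean domains, a transfer of tractability from $p$ to $p^r$ appears in \cite{GHLX11}.

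\begin{lemma}\label{lem:powers}
For every $\cH$ and every fixed $r$, the problem $\#_{p^r}\CSP(\cH)$ is polynomial time reducible to $\#_p\CSP(\Hc)$.
\end{lemma}

\begin{proof}
Let an instance with $n$ variables have $Z$ solutions. By Lucas' theorem, the $i$th digit of $Z$ in base $p$ is $\binom Zt\bmod p$, where $t=p^i$. The number $\binom Zt$ counts lexicographically increasing sequences of $t$ solutions. Classify such sequences by the first position at which each two consecutive solutions differ, and by their two values there. There are at most $(n|H|^2)^{t-1}$ classes. Each is the solution set of $t$ copies of the instance, with some variables merged and some fixed by constant relations. Only $i<r$ is needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
The indicator function of the solution set of an instance of $\CSP(\Hc)$ belongs to $W$ and is easy to evaluate. Proposition~\ref{pro:frames} gives a frame of its support. Proposition~\ref{pro:sum} with $d=|H|$ therefore solves $\#_p\CSP(\Hc)$ in polynomial time. Lemma~\ref{lem:powers} completes the proof.
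\end{proof}

The hypothesis of the theorem can be tested by comparing homomorphism counts into powers of $\cH$, as is done for exact counting in \cite{DR13,LM26}.

\begin{proposition}\label{pro:decide}
Given $\cH$ and $p$, it is decidable whether $\ang\cH_p$ has a Mal'tsev polymorphism.
\end{proposition}

\begin{proof}
It suffices to test a single Mal'tsev operation $m$. View $m$ and the ternary projections $\pi_1,\pi_2,\pi_3$ as tuples indexed by the triples of elements of a common sort. By identifying variables and adding dummy ones, we see that $m$ preserves all supports if and only if
\[
f(\pi_1)f(\pi_2)f(\pi_3)=f(\pi_1)f(\pi_2)f(\pi_3)f(m)^{p-1}
\]
for every $f\in W$ with variables so indexed. We may take the scalar $\lambda$ in $f$ to be 1.

The two sides count the satisfying assignments to the bound variables of one formula in the 3rd and in the $(p+2)$th power of $\Hc$, with the free variables fixed. Apply M\"obius inversion over the partitions of the bound variables. The two counts are congruent for all formulas with at most $s$ bound variables if and only if the same holds for the counts of injective assignments. There are no injective assignments with more than $|H|^{p+2}$ bound variables. So only finitely many formulas need to be checked.
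\end{proof}

\section{Complexity Classifications}

We now prove Theorem~\ref{the:thin} and Corollary~\ref{cor:moduli}. The hardness argument follows the plan of \cite{BK26}, which is to eliminate coordinates from the relation of all ternary polymorphisms. The reduction to arity two adapts a local-to-global argument of Valeriote and Willard \cite{VW14}.

\subsection{Thin structures}

Let $\cH$ be $p$-thin. Since singletons are $p$-subalgebras, $\ang\cH_p$ is closed under pinning.

\begin{lemma}\label{lem:project}
Let $R(\bx,y)\in\ang\cH_p$, and let $\ba_1,\ba_2,\ba_3$ have nonempty fibres that are pairwise equal or disjoint. Then some relation in $\ang\cH_p$ contains $\ba_1,\ba_2,\ba_3$ and is contained in $\exists y\,R(\bx,y)$.
\end{lemma}

\begin{proof}
Suppose there are $t$ distinct fibres. Choose one element from each, and a $p$-subalgebra $D$ of size at most $p+t-2$ containing the chosen elements. Each of the fibres meets $D$ in at least 1 and at most $p-1$ elements. Take $\exists^{\equiv p}y\,(R(\bx,y)\wedge D(y))$.
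\end{proof}

\begin{lemma}\label{lem:binary}
If $\ang\cH_p$ has no Mal'tsev polymorphism, then it contains a binary relation that is not rectangular.
\end{lemma}

\begin{proof}
Suppose first that every relation in $\ang\cH_p$ is rectangular. Let $\Upsilon$ be the set of its ternary polymorphisms, viewed as tuples indexed by triples. Finitely many relations suffice to exclude all other ternary operations, so $\Upsilon$ is a finite conjunction and belongs to $\ang\cH_p$. Let $I$ be the set of triples $(a,b,b)$, and $J$ the set of triples $(b,b,a)$ with $a\ne b$.

Remove the coordinates outside $I\cup J$ one at a time by Lemma~\ref{lem:project}, retaining the restrictions of $\pi_1,\pi_2,\pi_3$. We get a relation in $\ang\cH_p$ that is contained in $\pr_{I\cup J}\Upsilon$. We have $\pi_1=\pi_2$ on $J$ and $\pi_2=\pi_3$ on $I$. By rectangularity the relation contains the tuple equal to $\pi_1$ on $I$ and to $\pi_3$ on $J$. This tuple extends to a Mal'tsev polymorphism, a contradiction.

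So there is a non-rectangular $R(\bx,\by)\in\ang\cH_p$. Choose it of least arity, with $(\ba,\bc),(\bb,\bc),(\bb,\bd)\in R$ and $(\ba,\bd)\notin R$. Suppose that its arity exceeds two. By symmetry we may write $\bx=(x,\bx')$ with $\bx'$ nonempty, and accordingly $\ba=(a,\ba')$ and $\bb=(b,\bb')$. Replace $R$ by $R(\bx,\by)\wedge R(\bx,\bc)$, which has the same properties.

Let $B_1,B_2,B_3,B_4$ be the sets of values of $x$ over $(\ba',\bc)$, $(\bb',\bc)$, $(\bb',\bd)$, $(\ba',\bd)$, respectively. By minimality, pinning $\bx'$ or $\by$ gives a rectangular relation. Thus $B_2=B_3$, since both contain $b$, and $B_1$ is equal to or disjoint from $B_2$. Moreover $B_4\subseteq B_1$ and $a\in B_1-B_4$, so $B_4$ is empty. Eliminating $x$ by Lemma~\ref{lem:project} now gives a non-rectangular relation of smaller arity, a contradiction.
\end{proof}

We use two known hardness results. Counting independent sets in bipartite graphs modulo 2 is $\#_2P$-hard \cite{Fab08}, see also \cite{GLS21}. If a connected bipartite graph is not complete bipartite and has no automorphism of order $p$, then counting homomorphisms to it modulo $p$ is $\#_pP$-hard \cite{BK22}.

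\begin{proof}[Proof of Theorem~\ref{the:thin}]
The tractable case is Theorem~\ref{the:main}. In the other case it suffices to prove hardness for $r=1$. Lemma~\ref{lem:binary} gives a binary $R\in\ang\cH_p$ with $(a,c),(b,c),(b,d)\in R$ and $(a,d)\notin R$. Choose $p$-subalgebras $A\supseteq\{a,b\}$ and $B\supseteq\{c,d\}$ of size at most $p$. Intersect them with $R(\cdot,c)$ and $R(b,\cdot)$, respectively, and restrict $R$ to $A\times B$.

If $p=2$, then $A=\{a,b\}$ and $B=\{c,d\}$. Imposing $R$ on the edges of a bipartite graph without isolated vertices counts its independent sets, namely the sets of vertices with value $a$ or $d$.

Let $p$ be odd, and view $R$ as a bipartite graph with sides $A$ and $B$. It is connected, since $b$ and $c$ are adjacent to all vertices of the opposite side, and it is not complete bipartite. An automorphism of order $p$ would preserve both sides and act transitively on one of them. This is impossible, as each side has vertices of different degrees. So counting homomorphisms to this graph is $\#_pP$-hard. For a connected bipartite input with at least one edge, the count is the sum of the answers to two instances over $R$, one for each way of matching the sides. Non-bipartite inputs and single vertices are trivial, and counts multiply over components.
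\end{proof}

\subsection{Arbitrary moduli}

\begin{proof}[Proof of Corollary~\ref{cor:moduli}]
By the Chinese remainder theorem it suffices to treat $k=p^r$. A $p$-conservative structure is $p$-thin, so let $\cH$ have three elements. We claim that $\#_{p^r}\CSP(\cH)$ is polynomial time equivalent to $\#_p\CSP(\mathcal K^{\sf c})$ for some structure $\mathcal K$ with at most three elements.

For $r=1$, pass to the fixed points of an automorphism of order $p$ as long as one exists. This preserves all counts modulo $p$ \cite{FJ15,KB25}. Constants can be added to the resulting structure without changing the complexity \cite{BK22,KB25}.

For $r\ge2$ take $\mathcal K=\cH$. One reduction is Lemma~\ref{lem:powers}. For the other, consider an instance of $\CSP(\Hc)$ with $Z$ solutions. We may assume that no variable is fixed to two different elements. Add a copy of $\cH$, merge every variable fixed to $a$ with the element $a$ of the copy, and drop the constant constraints. Exactly $|\Aut(\cH)|\cdot Z$ solutions of the new instance are injective on the copy. By M\"obius inversion over the partitions of the copy, this number is a fixed integer combination of answers to $\#\CSP(\cH)$. Since $|\Aut(\cH)|$ divides 6, its value modulo $p^2$ determines $Z$ modulo $p$.

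If $p$ is odd or $\mathcal K$ has at most two elements, then $\mathcal K^{\sf c}$ is $p$-thin, and Theorem~\ref{the:thin} applies. In the remaining case $p=2$ and $\mathcal K$ has three elements. Then $\#_2\CSP(\mathcal K^{\sf c})$ is solvable in polynomial time or $\#_2P$-complete by Theorem~1.3 in the arXiv version of \cite{BK26}, whose four cases are exhaustive for $p=2$.
\end{proof}

\end{document}
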